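# When a Low-Pass Filter Suffices to Adapt the Gains of the Super-Twisting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the scalar super-twisting algorithm (STA), in continuous time and without noise, when its gains $\alpha,\beta$ are adapted from the output $w$ of a first-order low-pass filter of the switching signal. The filter, with time constant $\tau$, is kept in the loop and is not assumed to approximate the equivalent control. For a perturbation with Lipschitz constant $L_2$, exact second-order sliding is reached in finite time from every initial state if $\beta\ge|w|+\delta$ with $\delta>\tau L_2$, and $\alpha\ge A+B\beta$ with $A,B>0$ and $AB>2$. No other property of the adaptation is needed. It follows that the third-order observer in the scheme of Xiong, Kamal and Jin can be replaced by the filter. Under their condition on the adaptation rate, and with their gain ratio $\eta$ and gain floor $\beta_m$, the resulting loop converges for all bounded $L_2$-Lipschitz perturbations if and only if $\tau L_2\le(1-\eta)\beta_m$. The schedule of $\alpha$ is essential. With the customary $\alpha=k\sqrt\beta$ and sufficiently fast adaptation, even the unperturbed loop has a nonzero periodic orbit. With $\alpha=A+B\beta$ and $AB<2$, convergence fails for suitable parameters and a constant perturbation.

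## 1. Introduction

Sliding mode control rejects a matched perturbation exactly when the switching gain dominates it. Excess gain produces chattering, so it is desirable to let the gain follow the perturbation. This is of particular interest for the super-twisting algorithm (STA) [1], whose control is continuous and needs only the sliding variable.

The classical source of information on the perturbation is the equivalent control, which is obtained by low-pass filtering the switching signal [2]. Utkin and Poznyak [3] and Edwards and Shtessel [4] designed adaptive STAs on this basis. Their analyses take the filter output to be the equivalent control, or to be close to it. Oliveira, Cunha and Hsu [5] compute the gain of a first-order sliding mode controller from such a filter. In the first-order case, the switching signal has one sign until the sliding surface is reached. The STA, in contrast, can twist around the origin, and each half-turn sends the filter output back towards zero. A gain that follows this output may then fall when it is most needed.

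Other designs avoid the linear filter. Levant and Yu [6] estimate the equivalent control by a sliding mode filter. Barrier functions [7] confine the sliding variable to a prescribed neighborhood of zero. Xiong, Kamal and Jin [8] reconstruct the perturbation by a third-order sliding mode observer, because the influence of the filter time constant is hard to assess; see also [9]. Their scheme has a second, less conspicuous ingredient: the gain $\alpha$ grows almost affinely in $\beta$, instead of as $\sqrt\beta$. Affine relations between the two gains also occur in the variable-gain STA of [10], where bounds on the perturbation are known.

This paper asks whether the observer is still needed once that schedule is used. It is not needed for exact sliding.

- Theorem 1 proves global finite-time convergence for any gains with $\beta\ge|w|+\delta$, $\delta>\tau L_2$, and $\alpha\ge A+B\beta$, $AB>2$. It allows an unknown time-varying control coefficient with a known lower bound. With a larger $\delta$, it also allows a continuous non-Lipschitz part of the perturbation.
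- Theorem 2 treats the update law of [8] driven by the filter. Under the rate condition of [8], it gives the exact range of admissible $\tau$.
- Theorem 3 shows that, under fast adaptation, the square-root schedule fails and the constant $2$ cannot be lowered.

To the author's knowledge, Theorem 1 is the first global convergence result for an adaptive STA that includes the dynamics of this filter. Its proof compares the time the controller spends on a swing with the time the perturbation needs to cause that swing. It does not use the stability theorems of [8].

Section 2 states the problem. Section 3 contains the results and their proofs. Section 4 applies them to the example of [8], and Section 5 concludes.

## 2. Problem statement

Write $\lceil x\rfloor^{1/2}=|x|^{1/2}\operatorname{sgn}(x)$, with $\operatorname{sgn}(0)=[-1,1]$. Consider the plant $\dot z_1=g(t)(u+\varphi(t))$ with the control $u=-\alpha\lceil z_1\rfloor^{1/2}+\sigma$, $\dot\sigma=-v$. With $z_2=\sigma+\varphi$ and $\rho=\dot\varphi$, the STA and the filter read

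$$
\dot z_1=g\big(z_2-\alpha\lceil z_1\rfloor^{1/2}\big),\qquad
\dot z_2=\rho-v,\qquad
\tau\dot w+w=v,\qquad v\in\beta\operatorname{sgn}(z_1).
\tag{1}
$$

The same switching signal $v$ drives the integrator and the filter, and $\tau>0$ is constant. The functions $g,\alpha,\beta$ are measurable and locally bounded. The coefficient $g$ is unknown and normalized so that $g\ge1$; the case treated in [8] is $g=1$.

Solutions are locally absolutely continuous on $[0,\infty)$, and relations involving derivatives are understood almost everywhere. A solution **settles** if $z=(z_1,z_2)$ vanishes for all sufficiently large $t$.

The perturbation is continuous, possibly unbounded, and satisfies

$$
\rho=\rho_s+\rho_r,\qquad |\dot\rho_s|\le L_2,\qquad |\rho_r|\le D,
\tag{2}
$$

where $\rho_s$ is Lipschitz. The assumption of [8] is that $D=0$ and $\rho$ is bounded.

With the observer output replaced by $w$, the update law of [8] becomes

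$$
\dot\beta\in-L\operatorname{sgn}(\eta\beta-|w|)-\frac L\eta\,\mathrm H(\beta-\beta_m),\qquad \beta(0)\ge\beta_m .
\tag{3}
$$

Here $0<\eta<1$ and $L,\beta_m>0$. The map $\mathrm H$ equals $-1$ for negative arguments, $[-1,0]$ at zero, and $0$ for positive arguments. The law (3) steers $\beta$ towards the value given by the static law

$$
\beta=\max(\beta_m,|w|/\eta).
\tag{4}
$$

The schedule of [8] has parameters $h>1$ and $p>0$. Using the identity $\bar\theta_1=1+2\lambda\bar\theta_2$ between the coordinates defined there, it can be written as

$$
\alpha=\sqrt{h/p}\,(1+2p\lambda\beta),\qquad h\lambda-1=hp\beta(1-\lambda^2),\qquad 1/h<\lambda<1 .
\tag{5}
$$

The problem is to decide when all solutions settle, without any assumption on how $w$ is related to $\rho$.

## 3. Adaptive-gain design with a low-pass filter

In Sections 3.1 and 3.2, fix a solution of (1), (2) along which

$$
\beta\ge|w|+\delta,\qquad \alpha\ge A+B\beta,\qquad AB>2,
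\tag{6}
$$

for constants $\delta,A,B>0$. Assume also that

$$
\text{either}\quad\delta>\tau L_2+6D,\qquad\text{or}\quad D=0,\ \ \delta=\tau L_2,\ \ \rho\text{ is bounded}.
\tag{7}
$$

These hypotheses are invariant under $(z,w,v,\rho)\mapsto-(z,w,v,\rho)$, so each statement below has a mirror image.

### 3.1 Disturbance estimation away from the sliding mode

Define

$$
R(t)=\int_0^t\rho,\qquad U=R-z_2,\qquad e=w-\rho_s,\qquad \nu=\delta-2D,\qquad c=\Big(\frac{AB}2-1\Big)\delta .
$$

Then $\dot U=v$, so $U$ is the integrator state up to a sign and a constant.

Let $Z=\{t:z(t)=0\}$. A **crossing** is a zero of $z_1$ outside $Z$. Near a crossing, $\dot z_1$ has the sign of $z_2$. Hence crossings are isolated zeros at which $z_1$ changes sign.

An **excursion** is a maximal open interval on which $z_1\ne0$. A positive excursion $(a,b)$ between two zeros has $z_2(a)\ge0\ge z_2(b)$. Almost everywhere,

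$$
\tau\dot w\ge\delta\ \text{ if }z_1>0,\qquad
\tau\dot w\le-\delta\ \text{ if }z_1<0,\qquad
\tau\dot w=\rho-w\ \text{ on }Z .
\tag{8}
$$

**Lemma 1.** *There is no half-line on which $z_1\ge0$ and $\tau\dot w\ge\nu$.*

*Proof.* On such a half-line, $\dot z_2\le\rho-w$. This tends to $-\infty$, because $\nu>\tau L_2$ or $\rho$ is bounded. Thus $z_2\to-\infty$, and eventually $\dot z_1\le z_2$. This contradicts $z_1\ge0$. ∎

By (8), every excursion is therefore bounded. Shift time so that $z_1(0)=0$.

The next lemma is the only place where the lower bound on $\alpha$ is used. It is a time-varying form of the familiar non-twisting behavior of a strongly damped STA; see [11] for the analysis with constant gains.

**Lemma 2.** *Let $(a,b)$ be a positive excursion.*

1. *$U(t)\le\max_{[a,t]}R$ for all $t\in[a,b]$.*
2. *If $\rho\ge-c$ on $[a,b]$, then $b\in Z$.*

*Proof.* Let $M$ be absolutely continuous on $[a,b]$, with $M\ge R$ and $\dot M\ge-c$. Put $x=\sqrt{z_1}$ and $E=M-U-Ax$. Then $E(a)\ge z_2(a)\ge0$. Where $E<0$, one has $z_2<Ax$, so

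$$
\dot x=\frac{g(z_2-\alpha x)}{2x}\le-\frac{B\beta}2,\qquad
\dot E\ge-c-\beta+\frac{AB}2\beta\ge0 .
$$

Hence $E\ge0$ on $[a,b]$. The choice $M(t)=\max_{[a,t]}R$ gives statement 1. The choice $M=R$ gives $z_2(b)\ge0$, and thus statement 2. ∎

**Lemma 3.** *Let $c_1=\min(c,\delta)$.*

1. *If a positive excursion starts at $a\in Z$, then $\rho(a)\ge|w(a)|+\delta$.*
2. *If $z_1$ has the signs $+,-,+$ at times $s_1<s_2<s_3$, then $\rho\ge c_1$ somewhere in $(s_1,s_3)$.*
3. *On each bounded interval, $z_1$ changes sign only finitely often.*

*Proof.* If statement 1 failed, $\dot z_2$ would be negative just after $a$. Then $z_2$ and $\dot z_1$ would be negative there too, which is impossible.

For statement 2, let $a$ be the start of the excursion containing $s_3$. If $a\in Z$, apply statement 1. Otherwise $a$ is a crossing that ends a negative excursion, whose closure lies in $(s_1,s_3)$. Apply the mirror image of Lemma 2(2) to that excursion.

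By statement 2 and its mirror image, $\rho$ oscillates by at least $2c_1$ over any four times at which the sign of $z_1$ alternates. Since $\rho$ is uniformly continuous on bounded intervals, statement 3 follows. ∎

**Lemma 4.** *If $t_*\in Z$ and $|e(t_*)|\le\delta-D$, then $z=0$ on $[t_*,\infty)$.*

*Proof.* By Lemma 3(3) and symmetry, assume $z_1\ge0$ on some interval $[t_*,t']$ with $t'>t_*$. Where $z_1>0$, one has $\tau\dot e\ge\delta-\tau L_2\ge0$. On $Z$,

$$
\tau\dot e=-e+\rho_r-\tau\dot\rho_s,
\tag{9}
$$

which is nonnegative when $e<D-\delta$. Thus $e\ge D-\delta$ on $[t_*,t']$.

An excursion starting in $[t_*,t')$ would start in $Z$. Up to time $t'$, it would satisfy $\dot z_2\le\rho-w-\delta\le D-e-\delta\le0$. This gives $z_2\le0$ and $\dot z_1\le0$, which is impossible. So $z=0$ on $[t_*,t']$, and (9) preserves $|e|\le\delta-D$ there.

The closed set of times satisfying the hypothesis thus contains a right neighborhood of each of its points. Hence it contains $[t_*,\infty)$. ∎

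It follows that the filter of a solution that does not settle can never slow down.

**Lemma 5.** *Suppose the solution does not settle. Then there is a piecewise constant function $d$, with values $\pm1$, such that*

$$
d\,\tau\dot w\ge\nu .
$$

*It switches infinitely often, but finitely often on bounded intervals. Each switch occurs at the end of an excursion whose sign is the old value of $d$.*

*Proof.* By Lemma 4, $Z$ is the disjoint union of

$$
Z^+=\{t\in Z:e<D-\delta\},\qquad Z^-=\{t\in Z:e>\delta-D\},
$$

and both sets are closed. Put $d=1$ on $\{z_1>0\}\cup Z^+$ and $d=-1$ on $\{z_1<0\}\cup Z^-$. The inequality follows from (8), since $\rho-w\ge-e-D>\nu$ on $Z^+$.

Lemma 3(1) shows that an excursion starting in $Z^\pm$ has the sign $\pm$. Let $t\in Z^+$. By Lemma 3(3), some neighborhood of $t$ contains no crossing and no point of $Z^-$. In this neighborhood, $d=1$ from every zero of $z_1$ onwards. Hence either $d$ is constant near $t$, or $t$ ends a negative excursion and $d$ switches at $t$.

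The points of $Z^-$ are symmetric, and a crossing separates two excursions. So $d$ is piecewise constant, with switches as stated. Lemma 1 and its mirror image exclude a last switch. ∎

The integrator, in turn, only repeats values that $R$ has already taken, and in the same order.

**Lemma 6.** *Let $t^\circ$ be the end of an excursion. There is a nondecreasing map $\theta:[t^\circ,\infty)\to[0,\infty)$ with*

$$
\theta(t)\le t,\qquad U(t)=R(\theta(t)).
$$

*Proof.* Put $\theta(t)=t$ on $Z$. If $t^\circ\notin Z$, assume by symmetry that it ends a positive excursion. Then $R(t^\circ)\le U(t^\circ)$, so Lemma 2(1) and continuity provide a value $\theta(t^\circ)\le t^\circ$ with $R(\theta(t^\circ))=U(t^\circ)$.

Let $(a,b)$ be a positive excursion for which $\theta(a)$ is already defined. For $t\in(a,b]\setminus Z$,

$$
R(\theta(a))=U(a)<U(t)\le\max_{[a,t]}R .
$$

Let $\theta(t)$ be the first time after $\theta(a)$ at which $R$ equals $U(t)$. This time is at most $t$. It increases with $t$, because $U$ does. Negative excursions are treated symmetrically.

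By Lemma 3(3), finitely many crossings lead back from any later excursion to $t^\circ$ or to a point of $Z$. So $\theta$ is defined everywhere and is nondecreasing along each such chain. For $s\in Z$, the construction gives $\theta\le s$ before $s$ and $\theta\ge s$ after $s$. Hence $\theta$ is nondecreasing. ∎

### 3.2 Selection of $\alpha$ and $\beta$

One elementary estimate is needed. It converts the duration of an arch of $|w|$ into a swing of $U$. Define

$$
\psi(r)=r\quad(0\le r\le1),\qquad \psi(r)=\sqrt{2r-1}\quad(r\ge1).
$$

**Lemma 7.** *Let $y\ge0$ be absolutely continuous on $[0,T]$, with $\dot y\ge1$ up to some time and $\dot y\le-1$ afterwards. Put*

$$
\ell=T+\psi(y(T))-\psi(y(0)),\qquad
S=\max_{0\le t\le T}\Big(\int_0^ty+y(t)-y(0)\Big).
$$

*If $\ell>0$, then*

$$
S\ge\max\Big\{\frac\ell2,\ \frac{\ell^2+\min(\ell,2)}4\Big\}.
\tag{10}
$$

*Proof.* Direct calculation gives $\psi(r)\le r$ and

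$$
r=\max_{0\le\xi\le\psi(r)}\Big(\frac{\psi(r)^2-\xi^2}2+\xi\Big).
\tag{11}
$$

Write $\psi_0=\psi(y(0))$ and $\psi_1=\psi(y(T))$. For $0\le t\le T+\psi_1=\ell+\psi_0$, set

$$
m(t)=\min(\psi_0+t,\ \psi_1+T-t)=\psi_0+\min(t,\ell-t),
$$

$$
G(t)=\int_0^tm+m(t)-y(0).
$$

On $[0,T]$ one has $m\le y$, so $G\le S$. For $t>T$, apply (11) with $r=y(T)$ and $\xi=\psi_1+T-t$. It gives $G(t)\le\int_0^Ty+y(T)-y(0)\le S$. Thus $G\le S$ throughout.

If $\psi_0\ge1$, then $y(0)=(\psi_0^2+1)/2$ and

$$
G(\ell+\psi_0-1)=\ell^2/4+\psi_0\ell\ge\ell^2/4+\ell .
$$

If $\psi_0<1$, then $y(0)=\psi_0$. In that case $G(\ell/2)\ge\ell^2/8+\ell/2$, and $G(\ell-1)\ge\ell^2/4+1/2$ when $\ell\ge2$. These bounds imply (10). ∎

**Theorem 1.** *Every solution of (1), (2) along which (6) and (7) hold settles.*

*Proof.* Suppose that the solution does not settle. Choose the units of time and of $w$ so that $\tau=\nu=1$. In these units,

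$$
v=w+\dot w,\qquad \kappa:=L_2+4D\le1,
$$

and $\kappa=1$ only in the second case of (7).

*Step 1: arches of $|w|$.* By Lemma 5, $|w|$ is piecewise monotone with speed at least one. It cannot decrease forever. It cannot increase forever either, because $d$ keeps switching. So it has infinitely many local minima, which do not accumulate. Let $t_0<t_1<\cdots\to\infty$ be those after the time $t^\circ$ of Lemma 6.

On $(t_j,t_{j+1})$, the function $w$ has a constant sign $\varepsilon_j$, and $|w|$ first increases and then decreases. Put

$$
\ell_j=t_{j+1}-t_j+\psi(|w(t_{j+1})|)-\psi(|w(t_j)|),\qquad
S_j=\max_{t\in[t_j,t_{j+1}]}\varepsilon_j\big(U(t)-U(t_j)\big).
$$

Since $\dot U=w+\dot w$, Lemma 7 shows that $(\ell_j,S_j)$ satisfies (10) whenever $\ell_j>0$.

*Step 2: $\rho$ vanishes once for each arch.* Take $\varepsilon_j=1$; the other case is symmetric. Just after $t_j$, one has $v=w+\dot w\ge1$. Just before $t_{j+1}$, one has $v<0$, for one of two reasons:

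- If $w(t_{j+1})=0$, then $v\le w-1<0$ there.
- If $w(t_{j+1})>0$, then $d$ switches from $-1$ to $1$ at $t_{j+1}$. By Lemma 5 this time ends a negative excursion, on which $v=-\beta$.

So the maximum of $\varepsilon_jU$ on $[t_j,t_{j+1}]$ strictly exceeds both end values. By Lemma 6, the same holds for $\varepsilon_jR$ on $[\theta(t_j),\theta(t_{j+1})]$. A maximizer $r_j$ of the latter satisfies

$$
\rho(r_j)=0,\qquad \theta(t_j)<r_j<\theta(t_{j+1})\le t_{j+1},\qquad |R(r_j)-R(\theta(t_j))|\ge S_j .
$$

*Step 3: comparison of durations.* For $j\ge1$, put $\Delta_j=r_j-r_{j-1}$. The interval $[r_{j-1},r_j]$ contains $\theta(t_j)$, and $\rho$ vanishes at both of its ends. By (2), $|\rho|$ is at most $2D$ plus $L_2$ times the distance to the nearer end. Therefore

$$
S_j\le\int_{r_{j-1}}^{r_j}|\rho|\le\frac{L_2\Delta_j^2}4+2D\Delta_j\le\kappa\max\Big(\frac{\Delta_j^2}4,\frac{\Delta_j}2\Big).
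\tag{12}
$$

Together with (10), this gives $\ell_j\le\sqrt\kappa\,\Delta_j$, which is trivial when $\ell_j\le0$. On the other hand, with $C=t_1+\psi(|w(t_1)|)$,

$$
\sum_{j=1}^n\ell_j\ge t_{n+1}-C,\qquad \sum_{j=1}^n\Delta_j\le t_{n+1}.
\tag{13}
$$

Thus $(1-\sqrt\kappa)\,t_{n+1}\le C$ for all $n$. If $\kappa<1$, this contradicts $t_n\to\infty$.

*Step 4: the case $\kappa=1$.* Now $D=0$, $L_2=1$ and $\rho$ is bounded. The numbers $\Delta_j-\ell_j$ are nonnegative, and their sum is finite by (13). With $\ell_j^+=\max(\ell_j,0)$, it follows that $\Delta_j-\ell_j^+\to0$.

Since $(\ell_j^+)^2/4\le S_j\le\Delta_j\sup|\rho|$, both sequences $\ell_j^+$ and $\Delta_j$ are bounded. Then (10) and (12) give

$$
\min(\ell_j^+,2)\le\Delta_j^2-(\ell_j^+)^2\to0 .
$$

So $\Delta_j\to0$, while $r_j\to\infty$ by (13). As $\rho$ is Lipschitz and vanishes at every $r_j$, it tends to zero. But by Lemma 5, $z_1$ takes both signs at arbitrarily late times. This contradicts Lemma 3(2). ∎

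**Remark 1.** Theorem 1 places no restriction on how fast the gains vary. It covers the law $\beta=|w|+\delta$, and the law (4) with $\delta=(1-\eta)\beta_m$. A uniformly continuous $\rho$ satisfies (2) with arbitrarily small $D$, as one sees by taking a moving average for $\rho_s$. With $\alpha$ as in (6), these two laws therefore reject any given uniformly continuous perturbation exactly, once $\tau$ is small enough. The observer of [8] has a Lipschitz output, so it cannot reproduce a perturbation that is not Lipschitz.

### 3.3 Update law for $\alpha$ and $\beta$

Solutions of (1), (3), (5) exist by the standard theory of differential inclusions [12]. They extend to all $t\ge0$: the rate $\dot\beta$ is bounded, which in turn bounds $w$, $z_2$ and $z_1$ on bounded intervals.

**Theorem 2.** *Consider (1)–(3) with the schedule (5), for any $h>1$ and $p>0$.*

1. *Every solution settles if*
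$$
\tau L_2+6D<\min\{(1-\eta)\beta_m,\ \tau L\}.
$$
2. *If $\eta L>L_2+2D/\tau$, then every solution that settles satisfies (4) after a finite time, and*
$$
\limsup_{t\to\infty}\big|\beta-\max(\beta_m,|\rho|/\eta)\big|\le\frac{\tau L_2+2D}\eta .
$$
3. *Let $D=0$ and $L>L_2/\eta$. All solutions settle for all bounded $L_2$-Lipschitz perturbations if and only if*
$$
\tau L_2\le(1-\eta)\beta_m .
\tag{14}
$$
*If (14) fails, there is such a perturbation, a sinusoid, for which no solution settles.*

*Proof.* If $\beta<\beta_m$, then $\dot\beta\ge L/\eta-L>0$. Hence $\beta\ge\beta_m$ for all $t$.

In (5), $\lambda$ increases with $\beta$. Let $\lambda_m$ be its value at $\beta_m$. Then $\alpha\ge A+B\beta$ with

$$
A=\sqrt{h/p},\qquad B=2\lambda_m\sqrt{hp},\qquad AB=2h\lambda_m>2 .
\tag{15}
$$

Take any $\delta$ with $0<\delta\le(1-\eta)\beta_m$ and $\delta<\tau L$, and put $\chi=\beta-|w|$. If $\chi<\delta$, then $|w|>\eta\beta$, so $\dot\beta\ge L$. Also $\tau\frac d{dt}|w|\le\chi$. Therefore

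$$
\dot\chi\ge L-\delta/\tau>0\qquad\text{whenever }\chi<\delta .
$$

So (6) holds from a finite time on. Theorem 1 now gives statement 1. It also gives the sufficiency in statement 3, since $\tau L_2<\tau L$.

If a solution settles, (9) yields $\limsup|w-\rho|\le\tau L_2+2D$. Let $\beta^*=\max(\beta_m,|w|/\eta)$. Since $\tau\dot w=\rho-w$, the hypothesis of statement 2 gives $|\dot\beta^*|\le L'$ eventually, for some $L'<L$. Moreover $\dot\beta=-L$ when $\beta>\beta^*$, and $\dot\beta\ge L$ when $\beta<\beta^*$. Hence $\beta=\beta^*$ after a finite time, and statement 2 follows.

Finally, suppose that (14) fails, and take $\rho=(L_2/\Omega)\sin\Omega t$. If a solution settles, then eventually $|\rho|\le\beta$, and (4) holds by statement 2. Moreover, $w$ approaches the periodic response $\bar w$ of the filter to $\rho$. For small $\Omega$, the function $\bar w$ rises through $\eta\beta_m$ once per period. At these times,

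$$
\rho=\bar w+\tau\dot{\bar w}=\eta\beta_m+\tau\sqrt{\frac{L_2^2}{1+\tau^2\Omega^2}-\Omega^2\eta^2\beta_m^2}\,.
$$

This value exceeds $\beta_m$ if $\Omega$ is small enough. But $\beta\to\beta_m$ along the same times, a contradiction. ∎

Condition (14) is what is needed merely to stay in the sliding mode. With the schedule (5), reaching that mode from an arbitrary state requires nothing more. For other schedules this is false, even when $L_2=0$.

**Theorem 3.** *Let $g=1$ and $\alpha=a(\beta)$, where $a$ is continuous and positive on $(0,\infty)$.*

1. *Suppose $a(\beta)=o(\sqrt{\beta\log\beta})$ as $\beta\to\infty$; this includes $a=k\sqrt\beta$ and $a=k$ for every $k>0$. Then, for $\rho=0$ and all $\eta,\beta_m,\tau$, the loop (1), (4) has a periodic solution with $z\not\equiv0$.*
2. *Suppose $a(\beta)=A+B\beta$ with $A,B>0$ and $AB<2$. Then there are $\eta$, $\beta_m$ and a constant $\rho$ such that, for every $\tau$, the loop (1), (4) has a bounded solution with $z\not\to0$.*

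*In both cases there is a constant $K$, independent of $\tau$, such that the same solution solves (1), (3) whenever $\tau L\ge K$.*

*Proof.* For constant $\rho$ and any $q>0$, the substitution

$$
(z_1,z_2,w)(t)\mapsto(q^2z_1,qz_2,w)(t/q)
$$

maps solutions of (1), (4) to solutions with $\tau$ replaced by $q\tau$. So it suffices to treat one value of $\tau$.

A bounded solution has $|\dot\beta|\le K/\tau$ with $K=2\sup\beta/\eta$. A gain satisfying (4) and $|\dot\beta|\le L$ solves (3). Indeed, either $\eta\beta=|w|$ and the right side of (3) contains $[-L,L]$, or $\beta=\beta_m$ and it contains $0$. This proves the last assertion.

Choose $\tau=(1-\eta)/\eta$ and put $\omega=w/\eta$. Then

$$
\beta=\max(\beta_m,|\omega|),\qquad (1-\eta)\dot\omega=v-\eta\omega .
$$

Put $\Gamma=(1+\eta)/(1-\eta)$. While $v=\beta$, the variable $\omega$ increases in three stages:

- For $\omega\le-\beta_m$, it obeys $\dot\omega=-\Gamma\omega$.
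- It passes from $-\beta_m$ to $\beta_m$ in the time $\tau\log\Gamma$.
- For $\omega\ge\beta_m$, it obeys $\dot\omega=\omega$.

Both constructions use the scalar equation

$$
\dot z_1=z_2(t)-\alpha(t)\lceil z_1\rfloor^{1/2},\qquad z_1(0)=0,
\tag{16}
$$

with prescribed coefficients. Its right side is nonincreasing in $z_1$. So its solution is unique and depends continuously on $(z_2,\alpha)$ in the local $L^1$ topology.

Suppose that $z_2>0$ on $(0,t_*)$ and $z_2<0$ after $t_*$. Then $z_1>0$ on $(0,t_*)$. Moreover, $z_1$ has at most one positive zero, after which it is negative. These facts follow from $\dot z_1\ge z_2$ for $z_1\le0$ and $\dot z_1\le z_2$ for $z_1\ge0$.

*Statement 1.* For $N\ge\beta_m$, let $\omega$ run from $-N$ to $N$ with $v=\beta$, and let $T$ be the time this takes. Put

$$
I=\int_0^T\beta,\qquad z_2(t)=\frac I2-\int_0^t\beta ,
$$

so that $z_2(T)=-z_2(0)$. Let $\Phi(N)=z_1(T)$, where $z_1$ solves (16). The function $\Phi$ is continuous.

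For $N=\beta_m$, the gain is constant and $\int_0^Tz_2=0$. If $\Phi(\beta_m)\ge0$, then $z_1>0$ on $(0,T)$. This gives $\Phi(\beta_m)=-\int_0^T\alpha\sqrt{z_1}<0$, a contradiction. So $\Phi(\beta_m)<0$.

As $N\to\infty$, the gain equals $Ne^{-\Gamma t}$ in the first stage and $Ne^{t-T}$ in the last. Hence $T=(1+\Gamma^{-1})\log N+O(1)$ and $I=O(N)$. Furthermore,

$$
\int_0^Tz_2=\int_0^T\Big(t-\frac T2\Big)\beta\,dt=\frac{1-\Gamma^{-1}}2\,NT+O(N),
$$

$$
\int_0^T\alpha=(1+\Gamma^{-1})\int_{\beta_m}^N\frac{a(r)}r\,dr+O(1)=o\big(\sqrt{N\log N}\big).
$$

Since $z_1\le IT/2=O(N\log N)$, it follows that

$$
\Phi(N)\ge\tfrac12(1-\Gamma^{-1})NT-o(N\log N)>0
$$

for large $N$. So $\Phi(N)=0$ for some $N$.

For this $N$, one has $z_1>0$ on $(0,T)$, so the choice $v=\beta$ is consistent with (1). At time $T$, the state $(z,\omega)$ is the negative of the initial state. Continuing by symmetry gives a solution of period $2T$.

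*Statement 2.* Put $\beta_*=A/B$. Since $AB<2$, one has $a(\beta_*)^2=4A^2<8\beta_*$. Choose $\rho>0$ such that

$$
a(\beta_*)^2<8(\beta_*-\rho),\qquad 24\rho\le A^2 .
\tag{17}
$$

For $0<\beta_m<\rho$, first consider (16) with

$$
\beta=\beta_me^t,\qquad z_2=\rho t-\beta_m(e^t-1).
\tag{18}
$$

Let $t_*$ and $b\ge t_*$ be the positive zeros of $z_2$ and $z_1$. The zero $b$ exists because $z_1(t)\le\int_0^tz_2$ as long as $z_1>0$. Put $Y=-z_2(b)\ge0$.

Since $z_1$ changes sign at $b$, both $b$ and $Y$ are continuous in $\beta_m$. The inequality $\int_0^bz_2\ge0$ gives $b\le3(\rho-\beta_m)/\beta_m$. So $Y\to0$ as $\beta_m\uparrow\rho$.

There is one $\beta_m\in(0,\rho)$ with $\beta_*-\beta_m=\rho\log(\beta_*/\beta_m)$, and for it $\beta(t_*)=\beta_*$. For this value, $Y>0$. To see this, suppose $b=t_*$, and put $x=\sqrt{z_1}$ and $r=z_2/x>0$ on $(0,t_*)$. Then

$$
\dot x=\frac{r-\alpha}2\ge-\frac\alpha2,\qquad
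\dot r=-\frac{r^2-\alpha r+2(\beta-\rho)}{2x}.
$$

The first relation gives $x=O(t_*-t)$. By (17), the numerator in the second is bounded below by a positive constant near $t_*$. Thus $r\to-\infty$, a contradiction. By continuity, one can now fix $\beta_m\in(0,\rho)$ with $0<Y<\rho$.

Return to the loop (1), (4). Start from $z=0$ and $\omega\in[-\rho,-\beta_m]$, with $v=\beta$. All limits below are taken as $\eta\to1$ and are uniform in this initial value.

The variable $\omega$ reaches $\beta_m$ in time $o(1)$, and $\beta<\rho$ during this passage. So $z_2$ is first positive and then negative, and the coefficients of (16) converge locally in $L^1$ to those given by (18). The solution therefore makes a positive excursion of length $b+o(1)$. It ends with $z_2=-Y+o(1)$ and bounded $\omega$.

Continue with $v=-\beta$, which is consistent because $z_1<0$ as long as $z_2<0$. After a further time $o(1)$, one has $\omega=-\beta_m$ and $z=(0,-Y)+o(1)$. For $\eta$ close to one, at that moment

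$$
-\rho<z_2<0,\qquad E:=|z_2|-\tfrac A2|z_1|^{1/2}>0 .
$$

From then on $\dot\beta=\beta\le\dot z_2$. So $\beta<2\rho$ until $z_2$ vanishes, which takes less than unit time. Wherever $E<0$ on this interval, $\frac d{dt}|z_1|^{1/2}\le-A/4$, and hence

$$
\dot E\ge-3\rho+A^2/8\ge0 .
$$

Thus $E\ge0$, and $z_1$ vanishes together with $z_2$.

At that time $\omega\in[-2\rho,-\beta_m]$. If $\omega<-\rho$, the choice $v=\rho$ is admissible and keeps $z=0$ until $\omega$ has risen to $-\rho$. In either case, the state has returned to the set from which it started.

Fix $\eta$ close enough to one and repeat the cycle. Each cycle lasts at least $b/2$ and contains a time with $z_2\le-Y/2$. The resulting solution is bounded, and $z\not\to0$. ∎

**Remark 2.** The orbit of statement 1 is caused by the filter. With $\rho=0$, an exact observer eventually returns zero. The gains then become constant, and the unperturbed STA converges for any positive constant gains [13]. The theorem does not claim that the orbit is attracting, and its amplitude may be large.

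## 4. Example

The electromechanical example of [8] reduces to (1) with $g=1$ and

$$
\rho(t)=10\sin2\pi t+5\cos5\pi t ,
$$

so one may take $L_2=45\pi<141.4$. Its parameters are $h=1.01$, $p=0.01$, $\beta_m=1$, $\eta=0.99$ and $L=200$. Formula (15) gives $AB\approx2.0004$. This tuning lies just above the threshold of Theorems 1 and 3.

Since $L>L_2/\eta$, Theorem 2 allows the three observer states to be replaced by one filter state with $\tau\le7.07\times10^{-5}$ s. For $\eta=0.85$, the rate condition still holds and $\tau=1$ ms is admissible. The sliding variable and its derivative then vanish in finite time from every initial state. Asymptotically, $\beta$ differs from the observer-based value $\max(1,|\rho|/0.85)$ by less than $0.17$.

Alternatively, take $\beta=|w|+1$ and $\tau=1$ ms, with the same schedule. Theorem 1 then guarantees exact sliding after any continuous signal of amplitude at most $0.14$ is added to $\rho$, and for any locally bounded $g(t)\ge1$. These figures follow from the theorems and refer to the continuous-time loop.

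## 5. Conclusion

A first-order low-pass filter supplies enough information to adapt both gains of the STA and reach exact second-order sliding, provided that $\beta$ exceeds $|w|$ by more than $\tau L_2$ and $\alpha\ge A+B\beta$ with $AB>2$. The schedule of [8] always meets the second requirement. For the update law of [8], under its own rate condition, the admissible time constants are exactly those with $\tau L_2\le(1-\eta)\beta_m$. The observer improves the tracking of the gain, by at most $\tau L_2/\eta$ asymptotically for Lipschitz perturbations, but it is not needed for sliding. Under fast adaptation, the square-root schedule and affine schedules with $AB<2$ admit sustained oscillations.

The boundary case $AB=2$ is not decided here, and the coefficient of $D$ in (7) is not claimed to be optimal. Sampling, measurement noise and actuator dynamics remain to be studied.
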